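# Negative Label Enhancement versus Positive Label Guessing: Sharp Thresholds for Prototype Self-Training on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training from complementary labels can feed back either one guessed positive label or a large set of negative labels. We determine the cost of this choice in a $K$-class Gaussian mixture with $n$ instances, dimension $d$ and class means of norm about $\Delta$. We consider methods that repeatedly form class prototypes as weighted sums of one fixed training set. Each instance may choose its weights by any regular, label-symmetric function of its past outputs. The *label budget* $\ell$ is the number of distinct labels singled out for an instance during training.

Let $d\to\infty$ with $n/d$ fixed, then let $K\to\infty$, and assume $\Delta^2\ge4\ln K$. The critical value of $\kappa=n\Delta^4/(dK^2)$ is $\Theta(K/\ln K)$ for fixed $\ell\ge2$. It is $(1-e^{-\gamma/(2(1-\gamma))})K/\ell$ for $\ell=K^\gamma$ with $0<\gamma<1$, and it is $1$ without a budget. Below the critical value, every such method has accuracy $O(1/K)$. Above it, almost all training labels can be recovered. Unweighted negative label sets succeed in $O(\log K)$ rounds once $\kappa>\pi/2$. With as many rounds, every method in the family that guesses one label at a time needs $\Omega(K/\log^2K)$ times more data.

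## 1 Introduction

Weak supervision replaces exact labels with annotations that are cheaper to obtain. In complementary label learning (CLL), the annotation is a class to which the instance does not belong (Ishida et al., 2017). Such an annotation says little when there are many classes, and large label spaces remain a main obstacle for CLL (Mai et al., 2026).

Earlier work follows two broad directions. One designs losses for the given annotations (Ishida et al., 2019; Chou et al., 2020). The other creates additional supervision, by sharing labels between neighbors (Lin et al., 2023) or by reusing predictions as in semi-supervised learning (Sohn et al., 2020; Rizve et al., 2021). Li et al. (2025) distinguish two ways to reuse a prediction. *Positive label guessing* (PLG) assigns one class to a confident instance. *Negative label enhancement* (NLE) rules out a group of classes for an uncertain instance. They argue that NLE recovers supervision that ordinary pseudo-labeling wastes, and their ablations support this. Their generalization bound takes the quality of the recovered labels as an input. It therefore leaves open whether a better guessing rule could replace NLE.

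Existing theory does not answer this question. Analyses of self-training chiefly concern two classes or regression (Oymak and Gulcu, 2021; Frei et al., 2022; Javanmard et al., 2025; Wu et al., 2026). With two classes, guessing one label and excluding the other are the same operation. Guarantees for Lloyd's algorithm with many classes assume a good initialization (Lu and Zhou, 2016). The optimality theory of first-order methods (Celentano et al., 2020; Montanari and Wu, 2022) does not restrict the form of the pseudo-labels.

We answer the question for prototype self-training on a Gaussian mixture. The decisive quantity is the number of different labels that an instance is ever asked about. Under the model and limits of Section 2, our contributions are as follows.

- *A framework for comparing pseudo-labeling rules.* One parameter, the label budget, covers guessed labels, candidate lists and negative sets. Rules may use confidence thresholds, weights and the entire output history.
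- *A separation between PLG and NLE.* A simple NLE rule needs $O(dK^2/\Delta^4)$ instances. Every symmetric PLG rule run for $E$ epochs needs $\Omega(dK^3/(E\Delta^4\ln K))$.
- *Sharp thresholds.* We find the exact leading constant for budgets $K^\gamma$, $0<\gamma<1$, and the exact order for fixed budgets of at least two. The lower bounds allow any number of rounds on the same data.

The unrestricted threshold $\kappa=1$ is the known spectral threshold for clustering (Lesieur et al., 2016; Banks et al., 2018), and we include it for comparison. Our reduction to a Gaussian channel follows Bolthausen (2014), Bayati and Montanari (2011), and the first-order theory cited above. Our scalar recursions resemble that of Deshpande and Montanari (2015). The new parts are the bounds under a label budget, which come from an optimal stopping problem, and the resulting separation.

## 2 Preliminaries

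**Complementary labels in a Gaussian mixture.** The class means $\mu_1,\dots,\mu_K$ are independent $N(0,\Delta^2I_d/d)$ vectors. Independently for $i\le n$, the label $y_i$ is uniform on $[K]$, the instance is $x_i\sim N(\mu_{y_i},I_d)$, and the complementary label $\bar y_i$ is uniform on $[K]\setminus\{y_i\}$. The learner receives the $\bar y_i$ and the $n\times d$ matrix $X$ with rows $x_i$. It may know $K$ and $\Delta$. Its task is to recover the $y_i$.

**Prototype self-training.** Each instance has private randomness $\omega_i$, a standard Gaussian matrix with $K$ rows and finitely many columns. In round $t=1,\dots,T$, the method computes targets, prototypes and outputs:

$$
\phi_i^t=f_t(\bar y_i,\omega_i,z_i^1,\dots,z_i^{t-1})\in\mathbb R^K,\qquad W^t=\frac{X^\top\phi^t}{\sqrt n},\qquad z^t=\frac{XW^t}{\sqrt d}.\tag{1}
$$

Here $\phi^t$ and $z^t$ are $n\times K$ matrices. Thus $z^t_{ij}$ is a similarity-weighted frequency of label $j$ among the current targets. We call $(\bar y_i,\omega_i,z_i^1,\dots,z_i^t)$ the *history* after round $t$. The predicted label is a function of the final history.

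We require two properties.

- **Symmetry.** Permuting the label names in the input of $f_t$, including the rows of $\omega_i$, permutes its output in the same way.
- **Regularity.** Each $f_t$ is measurable and grows at most linearly in $(\omega,z)$. The rules and the predictor are continuous at almost every point of their limiting input distribution, constructed in Lemma 1. This is automatic for continuous rules. For threshold and top-score rules, it holds when ties have limiting probability zero.

The outputs of a linear combination of earlier prototypes are the same combination of earlier outputs. Momentum and model averaging are therefore included. Random mini-batches can be selected through $\omega_i$.

**Asymptotic accuracy.** We first let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and the method fixed. Write $\mathrm{acc}$ for the limiting fraction of correctly recovered training labels, and put

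$$
\kappa=\frac{\alpha\Delta^4}{K^2}.
$$

We then let $K\to\infty$. The parameters $\alpha,\Delta,T$ and the rules may all depend on $K$. We write $e_j$ for the $j$-th basis vector and $\mathsf Q$ for the standard Gaussian upper tail.

## 3 Proposed Method

Every method below starts with the target $\phi_i^1=e_{\bar y_i}$. Appendix A gives the pseudo-code of the main method.

### 3.1 Debiased Scores

The output of a training instance contains an echo of its own earlier targets. Lemma 1 shows how to remove this echo and combine the remaining evidence by an affine map. The coefficients can be computed before seeing the data. After round $t$, the resulting score vector has the limiting law

$$
R(s_t)=s_te_y+B(s_t),\tag{2}
$$

where $B$ is a standard $K$-dimensional Brownian motion. The deterministic number $s_t$ is the current signal level.

### 3.2 From Negative Label Enhancement to Positive Label Guessing

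The log-likelihood ratio of $R_j(s)$ for $y=j$ against $y\ne j$ is $R_j(s)-s/2$. We exclude every label for which this evidence is unfavorable:

$$
\widehat Y^t=\{j:R_j(s_t)\le s_t/2\},\qquad \phi^{t+1}_j=\mathbb I\{j\notin\widehat Y^t\}.\tag{3}
$$

While $s_t$ is small, about half of the labels are excluded. The candidate set shrinks as $s_t$ grows. Once $s_t\ge3\ln K$, we guess the label with the largest score.

The *weighted variant* uses $\phi^{t+1}=R(s_t)$ while $s_t\le\sqrt{\ln K}$, and uses (3) afterward.

### 3.3 Enhancement with Few Labels

If only a few labels may be used, the method must decide when to introduce each one. We give each pair of an instance and a label a random inspection level $\sigma$. The label is activated if $R_j(\sigma)\ge\theta\sqrt\sigma$. From then on, its target weight is its current score. Labels that are not activated have weight zero. Appendix E specifies $\theta$ and the distribution of $\sigma$.

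## 4 A Unified Framework for Pseudo-Labeling Rules

**Definition 1.** A method has *label budget* $\ell$ if each instance has sets $A^1\subseteq\dots\subseteq A^T\subseteq[K]$ of size at most $\ell$ with the following properties. The set $A^t$ is determined by the history before round $t$, and all coordinates of $\phi^t$ outside $A^t$ are equal.

A PLG method that visits each instance at most $E$ times, and uses its complementary label and one guess per visit, has budget $E+1$. This holds whatever thresholds or weights it uses. A negative set $\widehat Y$ singles out at most $\min(|\widehat Y|,K-|\widehat Y|)$ labels. The NLE step of Li et al. (2025) selects about a tenth of the remaining labels, so it is a large-budget rule.

We now measure the value of a target. For $v\in\mathbb R^K$, let $v^\circ$ be $v$ minus its coordinate average. For random vectors under the limiting law, define

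$$
\langle\Phi,\Psi\rangle=\frac{\mathbb E[\Phi^\circ\cdot\Psi^\circ]}{K-1},\qquad
b(\Phi)=\langle Ke_y,\Phi\rangle,\qquad
\chi(\Phi)=\frac{b(\Phi)^2}{\langle\Phi,\Phi\rangle},
$$

with $0/0=0$. The number $b(\Phi)$ is the expected weight on the true label minus the expected average weight on the other labels.

**Lemma 1.** *For every method in Section 2, the empirical distribution of the labels and histories converges weakly, in probability, to a deterministic law. Let $\Phi^t$ be the target in round $t$ under this law. Let $\chi_t$ be the maximum of $\chi$ over the linear span of $\Phi^1,\dots,\Phi^t$. Set $s_0=0$ and*

$$
s_t=\frac{\kappa\chi_t}{1+\kappa\chi_t/\Delta^2}.\tag{4}
$$

*On an extended probability space, there is a Brownian motion $B$, independent of $(y,\bar y)$, such that $R(s)=se_y+B(s)$ satisfies the following.*

*(a) Given the history after round $t$, the posterior probability of label $j$ is proportional to $\mathbb I\{j\ne\bar y\}e^{R_j(s_t)}$.*

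*(b) The increment $B(s_{t+1})-B(s_t)$ is independent of $y$, that history and $B|_{[0,s_t]}$, taken jointly.*

*(c) Using additional private randomness, the method can compute a copy of $R$ at finitely many prescribed levels $s\le s_t$, consistently across rounds. The computation is symmetric and affine in the outputs, targets and private randomness.*

The proof is in Appendix B. The lemma accounts for all dependence caused by reusing the training set.

## 5 Theoretical Analysis

### 5.1 Guarantee for Negative Label Enhancement

**Theorem 1.** *Suppose that $\Delta^2\ge4\ln K$. If $\liminf\kappa>\pi/2$, the method of Section 3.2 stops after $O(\ln K)$ rounds and has $\mathrm{acc}\to1$. For the weighted variant, $\liminf\kappa>1$ suffices.*

***Remark.*** The proof is in Appendix C. The early negative sets are very inaccurate: they contain the true label almost half of the time. They are useful because they pass on weak evidence about every class at once. The factor $\pi/2$ is the familiar loss from keeping only the sign of a weak Gaussian signal.

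### 5.2 Lower Bounds under a Label Budget

For $0<\gamma<1$, define

$$
c(\gamma)=1-\exp\Big(-\frac{\gamma}{2(1-\gamma)}\Big).
$$

**Theorem 2.** *Consider any sequence of methods from Section 2 with label budget $\ell$, with arbitrary $\Delta$ and any number of rounds.*

*(i) There is an absolute constant $c_0>0$ such that $\kappa\le c_0K/(\ell\ln K)$ implies $\mathrm{acc}\le2/K$ for all large $K$.*

*(ii) If $\ell=\lfloor K^\gamma\rfloor$ for fixed $\gamma\in(0,1)$ and $\limsup\kappa\ell/K<c(\gamma)$, then $\mathrm{acc}\le(1+o(1))/K$.*

*(iii) If $\limsup\kappa<1$, then $\mathrm{acc}\le(1+o(1))/K$ for every budget.*

**Corollary 1.** *For large $K$, a PLG method from Section 2 that visits each instance at most $E$ times can have accuracy above $2/K$ only if*

$$
\alpha>\frac{c_0K^3}{(E+1)\Delta^4\ln K}.
$$

***Remark.*** Theorem 2 is proved in Appendix D, and the corollary is part (i) with $\ell=E+1$. For $E=O(\ln K)$, the bound exceeds the requirement of Theorem 1 by a factor $\Omega(K/\ln^2K)$. In cases (ii) and (iii), the proof also shows that, with probability tending to one, every label other than $\bar y$ has posterior probability $(1+o(1))/K$. So even a single new negative label cannot be chosen appreciably better than at random.

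### 5.3 Tightness of the Lower Bounds

**Theorem 3.** *Suppose that $\Delta^2\ge4\ln K$.*

*(i) If $\kappa\ge64K/\ln K$, a method with budget $2$, making at most one guess per instance, has $\mathrm{acc}\to1$.*

*(ii) If $\ell=\lfloor K^\gamma\rfloor$ for fixed $\gamma\in(0,1)$ and $\liminf\kappa\ell/K>c(\gamma)$, a method with budget $\ell$ and $O(\ln K)$ rounds has $\mathrm{acc}\to1$.*

The proof is in Appendix E. For $\Delta^2\ge4\ln K$, the three theorems give the following thresholds.

| Label budget | Critical number of instances |
|---|---|
| Fixed $\ell\ge2$ | $\Theta\big(dK^3/(\Delta^4\ln K)\big)$ |
| $\ell=\lfloor K^\gamma\rfloor$, $0<\gamma<1$ | $(c(\gamma)+o(1))\,dK^3/(\ell\Delta^4)$ |
| Unrestricted | $(1+o(1))\,dK^2/\Delta^4$ |

***Remark.*** The constant $c(\gamma)$ has a simple interpretation. The signal must climb from about $1/\ell$ to about $1$, a range of $\gamma\ln K$ on the logarithmic scale. A label activated at level $s$ can have squared score about $2(1-\gamma)s\ln K$. Much later it is typical again, and its squared score is only comparable to the current level. The method must therefore keep activating labels, while earlier activations supply a growing share of the signal. Balancing these two sources gives the exponential in $c(\gamma)$.

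## 6 Conclusion

For symmetric prototype self-training on a Gaussian mixture, the required sample size is inversely proportional to the label budget, up to a logarithmic factor. A better confidence threshold or a longer output history cannot make a few positive guesses match negative label enhancement. This proves a precise version of the claim made by Li et al. (2025).

The scope of the result is limited in three ways. First, the dimension tends to infinity before the number of classes, and we report no experiments. Second, the lower bounds concern the updates (1). They do not cover hidden layers, and they impose no budget penalty on dense targets such as a full softmax gradient. Third, symmetry is needed for Definition 1 to be meaningful. Without it, a rule could send the score of every label, one per round, through a single coordinate.

## A Pseudo-Code

**Algorithm 1.** Input: $X$, the complementary labels, $K$ and $\Delta$.

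1. Set $\phi_i=e_{\bar y_i}$ for every instance.
2. Compute $W=X^\top\phi/\sqrt n$ and $z=XW/\sqrt d$, and append $z$ to the histories.
3. Compute the level $s$ and the debiased scores $R_i(s)$ of Lemma 1.
4. If $s\ge3\ln K$, return $\arg\max_jR_{ij}(s)$ for every $i$.
5. Set $\phi_{ij}=\mathbb I\{R_{ij}(s)>s/2\}$ and return to step 2.

## B Proof of Lemma 1

**Step 1: the limiting process.** Given the limiting outputs $Z^1,\dots,Z^{t-1}$, define $\Phi^t=f_t(\bar y,\omega,Z^1,\dots,Z^{t-1})$ and $M_t=\mathbb E[e_y\Phi^{t\top}]$. Let $\Xi^1,\Xi^2,\dots$ be centered and jointly Gaussian, independent of $(y,\bar y,\omega)$, with

$$
\mathbb E[\Xi^r\Xi^{t\top}]=\mathbb E[\Phi^r\Phi^{t\top}]+\alpha\Delta^2M_r^\top M_t.\tag{5}
$$

Let $\Xi^{<t}$ stack the earlier vectors. Let $C_{rt}$, $r<t$, be the $K\times K$ blocks of $\sqrt\alpha\,\mathrm{Cov}(\Xi^{<t})^+\,\mathbb E[\Xi^{<t}\Phi^{t\top}]$, where $+$ denotes the pseudoinverse. Set

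$$
\begin{aligned}
V^t&=\Delta^2\sqrt\alpha\,M_t^\top e_y+\Xi^t,\\
Z^t&=V^t+\alpha^{-1/2}\Phi^t+\sum_{r<t}C_{rt}^\top\big(V^r+\alpha^{-1/2}\Phi^r\big).
\end{aligned}\tag{6}
$$

By induction, this law is invariant under label permutations, and all the $K\times K$ matrices above commute with permutation matrices. The relation (6) is triangular. Hence $(\bar y,\omega,Z^{\le t})$ and $(\bar y,\omega,V^{\le t})$ determine each other.

**Step 2: convergence.** Write $X=\Delta Y\Theta^\top/\sqrt d+G$. Here $Y$ has rows $e_{y_i}^\top$, and $\Theta\in\mathbb R^{d\times K}$ and $G\in\mathbb R^{n\times d}$ are standard Gaussian. Write $v\approx v'$ when $\|v-v'\|^2/d\to0$ in probability. The operator norms of $G$ and $X$ are $O_P(\sqrt d)$, so the multiplications in (1) preserve $\approx$.

We reveal $G$ through products $Gp_k$ and $G^\top q_l$, where $(p_k)$ and $(q_l)$ are adaptively chosen orthonormal sequences. Given the past, the block of $G$ between the orthogonal complements of the queried vectors is still standard Gaussian. The unrevealed part of a new product is thus a fresh standard Gaussian vector minus its projection onto a subspace of bounded dimension. That projection has norm $O_P(1)$. Consequently,

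$$
Gp_k\approx\xi_k+\sum_{l\text{ before }k}(\eta_l\cdot p_k)q_l,\qquad
G^\top q_l\approx\eta_l+\sum_{k\text{ before }l}(\xi_k\cdot q_l)p_k,\tag{7}
$$

where each $\xi_k\in\mathbb R^n$ and $\eta_l\in\mathbb R^d$ is standard Gaussian and independent of the past. The coefficients take this form because each query is orthogonal to the earlier queries on its side.

Call an array *ideal* if its rows are a fixed square-integrable function of the corresponding rows of $(y,\bar y,\omega,\xi_1,\xi_2,\dots)$, or of $(\Theta,\eta_1,\eta_2,\dots)$. Its rows are i.i.d., so normalized inner products of ideal arrays converge to their expectations. Inside an expectation, an array denotes its generic row.

Suppose that, for $r<t$, the output $z^r$ is $\approx$ an ideal array with row $Z^r$. The joint empirical law of the actual and ideal histories then converges to a diagonal law, together with its second moments. Almost sure continuity and linear growth give $\phi^t\approx\hat\phi^t$, where $\hat\phi^t$ is ideal with row $\Phi^t$.

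Apply Gram–Schmidt to the columns of $\hat\phi^t$, after those of earlier rounds. Skip any column whose generic entry lies in the $L^2$ span of the earlier ones. This gives the new queries $q_l$. Each $\sqrt nq_l$ is $\approx$ an ideal vector $\hat q_l$, and the generic entries of the $\hat q_l$ are orthonormal. Define

$$
U^t=\Delta\sqrt\alpha\,\Theta M_t+\sum_l\eta_l\,\mathbb E[\hat q_l\Phi^{t\top}].
$$

The rows of the $U^t$ have the covariances (5). Apply the same procedure to their columns, obtaining $p_k$ and $\hat p_k\approx\sqrt dp_k$. The array $\hat\xi^t=\sum_k\xi_k\mathbb E[\hat p_kU^{t\top}]$ has Gaussian rows with covariances (5). We identify these rows with $\Xi^t$.

A fresh Gaussian is independent of every earlier ideal vector. We may therefore drop the order restrictions in (7) when replacing inner products by expectations. This gives

$$
W^t\approx U^t+\sqrt\alpha\sum_{k\text{ from rounds }<t}\hat p_k\,\mathbb E[\xi_k\Phi^{t\top}]
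=U^t+\sum_{r<t}U^rC_{rt},
$$

$$
\frac{GU^t}{\sqrt d}\approx\hat\xi^t+\alpha^{-1/2}\sum_l\hat q_l\,\mathbb E[\eta_lU^{t\top}]
=\hat\xi^t+\alpha^{-1/2}\hat\phi^t.
$$

Also $\Theta^\top U^t/d\to\Delta\sqrt\alpha M_t$. Substituting into $z^t=XW^t/\sqrt d$ gives (6) and completes the induction.

**Step 3: reduction to one signal level.** A matrix commuting with all permutations acts as a scalar on $\mathbf1^\perp$ and preserves the span of $\mathbf1$. The components of the $V^t$ along $\mathbf1$ are therefore independent of $y$ and of the centered components.

On $\mathbf1^\perp$, the matrix $M_t$ acts as $b(\Phi^t)/K$. Put $a_t=\sqrt\kappa\,b(\Phi^t)$ and $\Gamma_{rt}=\langle\Phi^r,\Phi^t\rangle$. Given $y$, the vectors $V^{t\circ}$ have means $a_te_y^\circ$. Their covariance across rounds, in each direction of $\mathbf1^\perp$, is

$$
\Sigma=\Gamma+aa^\top/\Delta^2.
$$

Restrict to the first $t$ rounds. The vector $a$ lies in the range of $\Gamma$, and $a^\top\Gamma^+a=\kappa\chi_t$. The Sherman–Morrison formula on this range gives $a^\top\Sigma^+a=s_t$.

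Now whiten the rounds in order, discarding those that are linear combinations of earlier ones. The observations become $\zeta_r=\beta_re_y^\circ+N_r^\circ$, with independent standard Gaussians $N_r$ and $\sum_{r\le t}\beta_r^2=s_t$. The sums $\sum_{r\le t}\beta_r\zeta_r$ have the joint law of $R(s_t)^\circ$. Adding an independent component along $\mathbf1$ and independent Brownian bridges constructs $R$.

Bayes' rule gives (a), and independence of the $N_r$ gives (b). The added component and the bridges have laws that do not depend on $y$, so the method can simulate them. Together with the inversion of (6), this gives (c). ∎

## C Proof of Theorem 1

We record two facts that are also used in Appendix E. First, (4) gives

$$
\frac1{s_t}\le\frac1{\Delta^2}+\frac1{\kappa\chi(\Phi^t)}.\tag{8}
$$

For $\Phi^1=e_{\bar y}$, we have $b=-1/(K-1)$ and $\langle\Phi^1,\Phi^1\rangle=1/K$. Hence $\chi(\Phi^1)\ge1/K$.

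Second, $s_T\ge3\ln K$ implies $\mathrm{acc}\to1$. Indeed, with probability tending to one, the true coordinate of $R(s_T)/\sqrt{s_T}$ exceeds $\sqrt{2.5\ln K}$ and all the others are smaller.

Consider rule (3) at level $s$. Put $x=\sqrt{s/8}$ and $\nu=\mathrm{erf}(x)$. Given $y$, the target coordinates are independent Bernoulli variables. Their mean is $(1+\nu)/2$ at the true label and $(1-\nu)/2$ elsewhere. Therefore

$$
b(\Phi)=\nu,\qquad\langle\Phi,\Phi\rangle=\frac{1-\nu^2}4+\frac{\nu^2}K,\qquad
\frac1{\chi(\Phi)}=\frac1K+\frac1{g(s)},
$$

where $g(s)=4\nu^2/(1-\nu^2)$.

Comparing Gaussian integrals over a square and its inscribed disk gives $1-\nu^2\le e^{-x^2}$. Thus $\frac d{dx}\operatorname{artanh}\nu\ge2/\sqrt\pi$, and

$$
g(s)=4\sinh^2(\operatorname{artanh}\nu)\ge4\sinh^2\sqrt{\frac s{2\pi}}\ge\frac{2s}\pi.
$$

In particular, $g(s)/s\to\infty$ as $s\to\infty$. By (8),

$$
\frac{s_t}{s_{t+1}}\le\frac{s_t}{\Delta^2}+\frac{s_t}{\kappa K}+\frac{s_t}{\kappa g(s_t)}.
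$$

For $s_t\le\sqrt{\ln K}$, the right side is at most $\pi/(2\kappa)+o(1)$. For $\sqrt{\ln K}<s_t\le3\ln K$, it is at most $3/4+o(1)$. The level thus grows geometrically from $s_1\ge1/(2K)$ and reaches $3\ln K$ in $O(\ln K)$ rounds.

For the weighted target $\Phi=R(s)$, we have $b(\Phi)=s$ and $\langle\Phi,\Phi\rangle=s+s^2/K$. The first bound on the ratio becomes $1/\kappa+o(1)$, and the second is unchanged. ∎

## D Proof of Theorem 2

All estimates below are uniform over the methods and their number of rounds.

**Step 1: only the selected labels carry signal.** Fix $t$. Let $m_j+1$ be $K$ times the posterior probability of $j$ after round $t$. Then $\sum_jm_j=0$.

Every $\Phi$ in the span of $\Phi^1,\dots,\Phi^{t+1}$ is determined by the history after round $t$. Hence $b(\Phi)=\mathbb E[m\cdot\Phi]/(K-1)$. If $\ell<K$, subtract from $\Phi$ its common value outside $A^{t+1}$, which does not change $\chi(\Phi)$. The resulting vector has at most $\ell$ nonzero coordinates, so $|\Phi^\circ|^2\ge(1-\ell/K)|\Phi|^2$. Cauchy–Schwarz gives

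$$
\chi_{t+1}\le\frac{\mathbb E\sum_{j\in A^{t+1}}m_j^2}{(K-1)(1-\ell/K)}\quad(\ell<K),\qquad
\chi_{t+1}\le\frac{\mathbb E|m|^2}{K-1}\quad(\text{any }\ell).\tag{9}
$$

**Step 2: the posterior at a weak signal.** Suppose that $s=s_t\le1/\ln K$, and put $w=5\sqrt{s\ln K}$. Except with probability $4K^{-7}$,

$$
\max_j|B_j(s)|\le4\sqrt{s\ln K},\qquad
\Big|\frac1{K-1}\sum_{j\ne\bar y}B_j(s)\Big|\le4\sqrt{\frac{s\ln K}{K-1}}.
$$

Since $|m|^2\le K^2$, the exceptional event contributes $O(K^{-5})$ to the expectations in (9). Outside it, $|R_j(s)|\le w\le5$ for all $j$. Lemma 1(a) and a Taylor expansion then give, for $j\ne\bar y$,

$$
e^{-2w}\le\frac{K-1}K(1+m_j)\le e^{2w},\qquad
m_j=B_j(s)+O\Big(w^2+\frac w{\sqrt K}+\frac1K\Big).\tag{10}
$$

Also $m_{\bar y}=-1$. Applied at $t=T$, the first estimate gives

$$
\mathrm{acc}\le\frac{e^{2w}}{K-1}+4K^{-7}.\tag{11}
$$

Put $\bar s=(\ln K)^{-3}$. By (11), $s_T\le\bar s$ implies $\mathrm{acc}\le(1+o(1))/K$.

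For $s\le\bar s$, the square of the error term in (10) is $O(s/\ln K+K^{-2})$. Use $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$ with $\varepsilon=(\ln K)^{-1/2}$. For any random set $A$ of size at most $\ell$, this gives

$$
\frac1K\mathbb E\sum_{j\in A}m_j^2\le(1+o(1))\Big(\frac1K+\frac1K\mathbb E\sum_{j\in A}B_j(s)^2\Big)+o\Big(\frac{\ell s}K\Big).\tag{12}
$$

**Step 3: parts (iii) and (i).** Take $A=[K]$ in (12). While $s_t\le\bar s$, equations (4) and (9) give

$$
s_{t+1}\le(1+o(1))\kappa\,(s_t+1/K).
$$

If $\limsup\kappa<1$, induction gives $s_t=O(1/K)$ for all $t$. This proves (iii). It also proves (i) when $\ell>K/2$.

For $\ell\le K/2$, the first estimate in (10) gives $|m_j|=O(w+1/K)$ for $j\ne\bar y$. Hence, for an absolute constant $C$ and $s_t\le1/\ln K$,

$$
s_{t+1}\le\frac{C\kappa}K(1+\ell s_t\ln K)\le Cc_0\Big(\frac1{\ln K}+s_t\Big).
$$

If $Cc_0\le1/2$, induction gives $s_t\le2Cc_0/\ln K$ for all $t$. Taking $c_0$ small enough and applying (11) proves (i).

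**Step 4: a bound at stopping times.** For a scalar Brownian motion and $u\ge1$,

$$
\mathbb E\sup_{0\le\sigma\le s}\big(B(\sigma)^2-u\sigma\big)_+\le7(u+1)e^{-u/2}s.\tag{13}
$$

To prove this, scale to $s=1$ and put $\lambda=1+1/u$. On $[\lambda^{-k-1},\lambda^{-k}]$, the supremum is stochastically at most $\lambda^{-k}(M^2-u/\lambda)_+$, where $M=\sup_{[0,1]}|B|$. The reflection principle gives $\mathbb P(M>x)\le2e^{-x^2/2}$, so $\mathbb E(M^2-v)_+\le4e^{-v/2}$. Now sum over $k\ge0$, using $\sum_k\lambda^{-k}=u+1$ and $u/\lambda\ge u-1$.

For part (ii), put

$$
\rho=\ell/K,\qquad u=2\ln(1/\rho)+4\ln\ln K.
$$

The right side of (13) is then $o(\rho s)$.

Let $\sigma_j=s_t$ for the first $t$ such that $j\in A^{t+1}$, and let $\sigma_j=\infty$ if there is none. Define

$$
\varrho(s)=\frac1K\mathbb E\,\#\{j:\sigma_j\le s\},\qquad H(s)=\int_0^s\varrho(v)\,dv,
$$

$$
F(s)=\frac1K\mathbb E\sum_j\big(s+(u-1)\sigma_j\big)\mathbb I\{\sigma_j\le s\}=us\varrho(s)-(u-1)H(s).
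$$

The function $F$ is nondecreasing, and $\varrho\le\rho$. By Lemma 1(b), $B_j(s_t)^2-s_t$ is a martingale in $t$. Optional stopping and (13) give

$$
\frac1K\mathbb E\sum_{j\in A^{t+1}}B_j(s_t)^2
=\frac1K\mathbb E\sum_{j\in A^{t+1}}\big(B_j(\sigma_j)^2+s_t-\sigma_j\big)
\le F(s_t)+o(\rho s_t).
$$

The hypothesis of (ii) implies $\kappa\rho\le1$ for large $K$. Combining the last display with (4), (9) and (12), we obtain, whenever $s_t\le\bar s$,

$$
s_{t+1}\le(1+o(1))\kappa\big(1/K+F(s_t)\big)+o(s_t).\tag{14}
$$

**Step 5: the budget needed to escape.** Suppose that $s_T>\bar s$ along a subsequence of $K$. Every $s\in[0,\bar s]$ then lies in some interval $[s_t,s_{t+1})$. By (14) and monotonicity of $F$,

$$
F(s)\ge(1-o(1))\frac s\kappa-\frac1K.
$$

Put $\underline s=(\ln K)/\ell$, which is at least $\kappa(\ln K)/K$. Uniformly on $[\underline s,\bar s]$, we have $F(s)\ge(1-o(1))s/\kappa$. Therefore, almost everywhere on this interval,

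$$
\frac d{ds}\Big(H(s)s^{-1+1/u}\Big)=\frac{F(s)}u\,s^{-2+1/u}\ge\frac{1-o(1)}{u\kappa}\,s^{-1+1/u}.
$$

Integrate, and use $H(\underline s)\ge0$ and $H(\bar s)\le\rho\bar s$. This yields

$$
\kappa\rho\ge(1-o(1))\Big(1-(\underline s/\bar s)^{1/u}\Big).
$$

Since $\ln(\bar s/\underline s)=(\gamma+o(1))\ln K$ and $u=(2(1-\gamma)+o(1))\ln K$, the right side tends to $c(\gamma)$. This contradicts the hypothesis. Hence $s_T\le\bar s$ for all large $K$, and (ii) follows from (11). ∎

## E Proof of Theorem 3

Both methods use Lemma 1(c) to observe $R$ at scheduled levels. Their rules are symmetric and have linear growth. They are discontinuous only where a nondegenerate Gaussian variable equals a threshold, so they are regular.

By (8) and $\Delta^2\ge4\ln K$, a round with $\kappa\chi(\Phi)\ge12\ln K$ reaches level $3\ln K$. Appendix C then gives $\mathrm{acc}\to1$. We will also use the following consequence of the Gaussian likelihood ratio:

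$$
\mathsf Q(\theta-a)\ge e^{\theta a-1/2}\,\mathsf Q(\theta)\qquad(0\le a\le1).\tag{15}
$$

### E.1 One Guess per Instance

Choose $\theta$ with $\mathsf Q(\theta)=1/K$. Then $\ln K\le\theta^2\le2\ln K$ for large $K$. Put $a_t=\min(1,4^t/\theta^2)$. By (8), $s_1\ge32/\ln K\ge a_1$.

Use private randomness to split the instances into disjoint groups, with probability $2^{-t}$ for group $t\ge1$. Suppose that $s_t\ge a_t$. In round $t+1$, an instance in group $t$ guesses label $j$ if $j$ is the only label with $R_j(a_t)\ge\theta\sqrt{a_t}$. All other targets are zero. The budget is $2$.

Direct calculation gives

$$
b(\Phi)=2^{-t}\Big(1-\frac1K\Big)^{K-2}\Big(\mathsf Q(\theta-\sqrt{a_t})-\frac1K\Big),\qquad
\langle\Phi,\Phi\rangle\le\frac{2^{-t}}{K-1}.
$$

Use (15), $(1-1/K)^{K-2}\ge1/e$ and $\kappa\ge64K/\ln K$. For large $K$, we obtain

$$
\kappa\chi(\Phi)\ge\frac{8\cdot2^{-t}}{\ln K}\Big(e^{\theta\sqrt{a_t}-1/2}-1\Big)^2.
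$$

If $a_t<1$, then $\theta\sqrt{a_t}=2^t$ and $(e^{2^t-1/2}-1)^2\ge8^t$. Thus $\kappa\chi(\Phi)\ge2a_{t+1}$, and (8) gives $s_{t+1}\ge a_{t+1}$.

At the first $t$ with $a_t=1$, we have $2^t\le2\theta$. The bound is then $e^{\Omega(\sqrt{\ln K})}$, which exceeds $12\ln K$. This proves (i).

### E.2 The Budget $K^\gamma$

**Parameters.** Write $c=c(\gamma)$. Fix $\delta\in(0,1/8)$ such that $\kappa\ge\kappa_0:=(1+4\delta)cK/\ell$ for large $K$. Set

$$
h=\ln(1+\delta),\qquad k_*=\Big\lceil\frac{\ln(\ell\ln K)}h\Big\rceil,\qquad a_k=e^{(k-k_*)h}\quad(0\le k\le k_*).
$$

Choose $\theta$ with $\mathsf Q(\theta)=\rho_0:=(1-\delta)\ell/K$. Then $\theta^2=(2(1-\gamma)+o(1))\ln K$.

Each label $j$ of each instance independently receives an index $k_j\in\{0,\dots,k_*\}$ with probabilities $q_k=q_0e^{-kh/\theta^2}$. Since $k_*h/\theta^2\to\gamma/(2(1-\gamma))$, normalization gives

$$
q_0=(1+o(1))\frac h{c\,\theta^2}.\tag{16}
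$$

For $0\le k<k_*$, the target in round $k+2$ is

$$
\Phi_j=R_j(a_k)\,\mathbb I\Big\{k_j\le k,\ R_j(a_{k_j})\ge\theta\sqrt{a_{k_j}}\Big\}.
$$

We prove by induction that $s_{k+1}\ge a_k$, so that these targets are available. We first ignore the budget cap and enforce it at the end.

By (8), $s_1\ge c/(2\ell)\ge a_0$. The induction step is thus immediate when $a_{k+1}\le c/(2\ell)$. In every other step, $e^{kh}=a_k/a_0=\Omega(\ln K)$.

**The value of an activation.** Put $s=a_k$ and condition on an inspection level $\sigma=a_{k_j}\le s$. Let $\mathbb E_1$ and $\mathbb E_0$ refer to $y=j$ and $y\ne j$. Let $I$ indicate activation.

The likelihood ratio at level $\sigma$ is $e^{R_j(\sigma)-\sigma/2}\ge1+R_j(\sigma)-\sigma/2$. Also $\mathbb E_1I\ge\mathbb E_0I=\rho_0$. Since $\sigma\le1$,

$$
\begin{aligned}
\mathbb E_1\Phi_j-\mathbb E_0\Phi_j
&\ge\mathbb E_0\big[R_j(\sigma)(R_j(\sigma)-\sigma/2)I\big]+(s-\sigma)\rho_0\\
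&\ge\rho_0\big((\theta^2-\theta-1)\sigma+s\big).
\end{aligned}
$$

For a standard Gaussian $N$, the Mills ratio bound gives $\mathbb E[N^2\mid N\ge\theta]\le\theta^2+2$. Hence

$$
\mathbb E_0\Phi_j^2\le\rho_0\big((\theta^2+1)\sigma+s\big),\qquad\mathbb E_1\Phi_j^2\le s+s^2\le2s.
$$

Average over $k_j$, and put $F_k=\rho_0\sum_{r\le k}q_r(\theta^2a_r+a_k)$. We obtain

$$
b(\Phi)\ge(1-o(1))F_k,\qquad\langle\Phi,\Phi\rangle\le(1+o(1))F_k+\frac{2a_k}{K-1}.\tag{17}
$$

**The induction step.** Summing geometric series gives

$$
\sum_{r\le k}q_ra_r\ge q_ka_k\frac{1-e^{-kh}}h,\qquad\sum_{r\le k}q_r\ge\frac{\theta^2}h(q_0-q_k).
$$

By (16) and $e^{kh}\to\infty$,

$$
F_k\ge\rho_0a_k\frac{\theta^2q_0}h(1-e^{-kh})=(1-o(1))\frac{\rho_0a_k}c.
$$

Since $\ell\to\infty$, the last term in (17) is negligible. Therefore

$$
\kappa_0\chi(\Phi)\ge(1-o(1))(1+4\delta)(1-\delta)a_k\ge(1-o(1))(1+2\delta)a_k.
$$

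As $a_k\le1$ and $\Delta^2\to\infty$, equation (8) gives $s_{k+2}\ge(1+\delta)a_k=a_{k+1}$. The induction reaches level $a_{k_*}=1$.

**The last round.** Choose $\theta'$ with $\mathsf Q(\theta')=\rho_1:=\delta\ell/(2K)$, and use $\Phi_j=\mathbb I\{R_j(1)\ge\theta'\}$. By (15),

$$
b(\Phi)\ge\rho_1(e^{\theta'-1/2}-1),\qquad\langle\Phi,\Phi\rangle\le\rho_1+\frac1{K-1}\le2\rho_1.
$$

The product $\kappa_0\rho_1$ is a positive constant, and $\theta'=\Theta(\sqrt{\ln K})$. Hence $\kappa_0\chi(\Phi)\ge12\ln K$ for large $K$.

**Enforcing the budget.** Given $y$, the incorrect labels are selected independently, each with total probability at most $\rho_0+\rho_1$. Their expected number is at most $(1-\delta/2)\ell$. The true label and the complementary label add at most two. A Chernoff bound shows that the total exceeds $\ell$ with probability $e^{-\Omega(\ell)}$. The same bound holds at every intermediate round.

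Set an instance's targets to zero from the first round in which it would exceed the budget. This modification is symmetric and regular. The scheduled scores still have the law of $R$, because the induction uses only $s_{k+1}\ge a_k$ and Lemma 1(c). By Cauchy–Schwarz, the modification changes $b(\Phi)$ by at most $K^{O(1)}e^{-\Omega(\ell)}$, and it does not increase the uncentered second moments used above. All the lower bounds on $b(\Phi)$ that we used are at least $K^{-O(1)}$, so they remain valid up to a factor $1-o(1)$.

The method has budget $\ell$ and uses $k_*+2=O(\ln K)$ rounds. This proves (ii). ∎
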